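# THE DIMENSION OF MEAN-POOLED BELIEF EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Bayesian Filtering carries a belief forward as the average of $m$ features over $n$ simulated particles. We ask how large $m$ must be. We consider smooth parametric belief families, worst-case environments that keep beliefs in the family and have likelihoods bounded below, and locally Lipschitz features held fixed as $n$ grows. For mixtures of two unit-variance Gaussians in $\mathbb R^d$ and large horizons $T$ with $\log^4T\le d\le T$, we prove that $d^{\Theta(\log^2T)}$ features are necessary and sufficient to reach the Monte Carlo rate with a constant polynomial in $T$. If the particles are pooled twice, $6d+4$ features suffice. The lower bound holds for every decoder, even one with unlimited memory and free choice of particles. For any regular family with bounded log-density derivatives, extended by one Gaussian coordinate, we show that the $L^1$ Kolmogorov widths of the scores determine the dimension up to a polynomial change in the horizon. For these families, a fixed encoder can avoid exponential particle growth at all accuracies if and only if the beliefs lie in an exponential family.

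## 1 INTRODUCTION

A Bayesian filter must summarize its observations in an object that it can update. Consider a target in $\mathbb R^d$ that is near one of two locations, so that the belief about its position is a mixture of two Gaussians. This belief has $2d+1$ parameters, and the means of $4d+3$ suitable features determine it. One might expect a summary of that size to be enough for tracking.

Neural Bayesian Filtering (NBF; Solinas et al., 2025) builds on this expectation. It draws particles from a generative model, moves and weights them with a simulator, and averages a learned feature map over the result. The average is the next belief embedding. Since the dynamics enter only through the simulator, one model can serve many environments and policies. Solinas et al. give an $O_p(n^{-1/2})$ error bound for $n$ particles, assuming a finite state space, a fixed horizon and a perfect model. This leaves open how long the embedding must be if the particle count is to remain moderate as the horizon grows.

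In this paper, we show that the answer can be far larger than the number of parameters. Features that identify a belief can still miss part of a perturbation of it. An environment can exploit the missing part at every step, and no decoder can compensate.

### 1.1 MAIN CONTRIBUTIONS

All results concern regular families, worst-case environments whose beliefs stay in the family and whose likelihoods are bounded below, and locally Lipschitz features fixed as the accuracy improves.

**A Width Law for Embeddings** For families with bounded log-density derivatives and one added Gaussian coordinate, we bound the required dimension on both sides by the dimension needed to approximate the scores in $L^1$ (Theorem 4.1). Among these families, a fixed encoder can work for all horizons only for exponential ones (Corollary 4.2).

**A Quasi-Polynomial Bound for Two Gaussians** For the mixtures above and $\log^4T\le d\le T$, polynomial particle cost takes $d^{\Theta(\log^2T)}$ features with one round of pooling (Theorem 5.1). It takes $O(d)$ features with two rounds (Theorem 4.3).

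## 2 BACKGROUND

### 2.1 NOTATION

The state space $X$ is an open connected subset of a Euclidean space, and $p(f)=\int f\,dp$. A **belief family** is $\mathcal P=\{p_\theta:\theta\in\Theta_0\}$, where $\Theta_0$ is a compact subset of an open set $\Theta\subset\mathbb R^D$. Its **score** is $s_\theta=\nabla_\theta\log p_\theta$, and the functions $v\cdot s_\theta$ are **directional scores**. The Fisher information is $I_\theta=p_\theta(s_\theta s_\theta^\top)$, and $|v|_\theta^2=v^\top I_\theta v$. The family is **regular** if:

1. Each $p_\theta$, $\theta\in\Theta$, is a positive density, and $\log p_\theta(x)$ is smooth in $(\theta,x)$.
2. On $\Theta_0$, the map $\theta\mapsto p_\theta$ is injective and $I_\theta$ is nonsingular.
3. For $j=1,2,3$, the $\theta$-derivatives of $\log p_\theta(x)$ of order $j$ are bounded by $M(x)^j$, where $M\ge1$ and $\sup_\Theta p_\theta(e^{cM})<\infty$ for some $c>0$.

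Taylor's theorem then gives, uniformly in $\theta\in\Theta_0$,
$$\|p_{\theta+v}/p_\theta-1-v\cdot s_\theta\|_{L^2(p_\theta)}=O(|v|^2).\tag{1}$$

An **environment** consists of an initial belief, transition kernels $K_t$, and emission probabilities $H_t(x,x')[y]$ on a finite alphabet. Both may depend on past observations, which accounts for the policy. We fix $\kappa\in(0,1]$ and require $H_t\ge\kappa$. The environment is **realizable** if the exact belief $p_t$ lies in $\mathcal P$ for every $t$ and every observation sequence.

### 2.2 SUFFICIENT STATISTICS

The Kalman filter can keep a summary of fixed size because its beliefs lie in an **exponential family**, meaning that their log-densities span a finite-dimensional space. Under regularity conditions, the Pitman–Koopman–Darmois theorem says that only such families have sufficient statistics of bounded dimension (Koopman, 1936). That theorem concerns exact sufficiency. It allows a summary that loses half of the information, and for one estimation problem this loss is repaired by doubling the sample. We study what the loss costs when the summary is used recursively.

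## 3 POOLED FILTERS

### 3.1 MODEL DEFINITION

**Encoder.** An encoder of dimension $m$ is a locally Lipschitz map $\phi:X\to\mathbb R^m$ with $\sup_\Theta p_\theta(|\phi|^4)<\infty$. After dropping redundant coordinates, we may assume that $1,\phi_1,\dots,\phi_m$ are linearly independent.

**Filter.** A pooled filter knows $\mathcal P$, the horizon $T$ and the initial belief. At step $t$ it sees $y_t$ and chooses states $x_1,\dots,x_n$. The simulator independently draws $x_i'\sim K_t(x_i,\cdot)$, sets $w_i=H_t(x_i,x_i')[y_t]$, and returns
$$\bar\phi=\frac{\sum_iw_i\phi(x_i')}{\sum_iw_i}.$$
The filter then outputs a distribution $\hat p_t$. Its choices may be arbitrary randomized functions of everything it has seen. Like NBF, it has no other access to the dynamics. A bar over any other function denotes the same weighted average.

**Particle Cost.** Let $N_\phi(T,\epsilon)$ be the least $n$ for which some pooled filter satisfies
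$$\Pr\Big[\max_{t\le T}\mathrm{TV}(\hat p_t,p_t)>\epsilon\Big]\le\tfrac13\tag{2}$$
in every realizable environment. The particle cost is
$$V_\phi(T)=\limsup_{\epsilon\to0}\epsilon^2N_\phi(T,\epsilon).$$
Its square root is the constant in an $n^{-1/2}$ error bound. The encoder may depend on $T$ but not on $\epsilon$, which reflects the use of one trained encoder for all particle counts.

### 3.2 ILLUSTRATIVE EXAMPLE: AMPLIFYING AN ERROR

We first describe the mechanism informally. Let the state be $(\xi,z)$, with $z$ standard normal and independent of $\xi$. Suppose that the filter's relative density error is proportional to the score $z+\tau s(\xi)$, with $\tau$ small. Suppose also that $h(\xi)$ is positively correlated with $s$ and orthogonal to every feature.

For small $r>0$, the error $z+\tau(s-rh)$ has the same embedding as the original error and a smaller variance. Both are nearly Gaussian, so a transition that preserves the true belief can turn the original into a slightly enlarged copy of the modified one. The encoder reports this as the original error multiplied by some $\lambda>1$. Repeating the step amplifies sampling noise geometrically.

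## 4 THE DIMENSION OF AN EMBEDDING

Call a regular family $\mathcal B=\{b_\vartheta\}$ **bounded** if $M$ is constant and its parameter set is convex with nonempty interior. Student location families are examples. Densities in a bounded family are within a constant factor of each other.

Fix $b_*\in\mathcal B$. Let $W(\delta)$ be the least number of functions whose span, together with the constants, comes within $\delta$ of every $\partial_j\log b_\vartheta$ in $L^1(b_*)$. This is the inverse of the Kolmogorov width of the scores. We add one Gaussian coordinate by setting
$$\mathcal B^+=\{b\otimes N(a,1):b\in\mathcal B,\ |a|\le1\}.$$

**Theorem 4.1** (Embedding Dimension). *Let $\mathcal B$ be bounded, and let $\mathcal P=\mathcal B^+$ have $D$ parameters. There are $c,C>0$, depending only on $\mathcal B$ and $\kappa$, such that for all $T\ge C$:*

*(a) If $\delta\ge CT^{-1/4}$, every encoder of dimension less than $W(\delta)$ has $V_\phi(T)\ge cT^{-3}\exp(c\delta^2\sqrt T)$.*

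*(b) Some encoder of dimension at most $W(1/T)+C$ has $V_\phi(T)\le T^{2D+2}$.*

For large $T$, the least dimension $m^*(T)$ that achieves cost $T^{2D+2}$ therefore satisfies
$$W(T^{-1/5})\le m^*(T)\le W(1/T)+C.$$
The two sides agree up to a constant factor whenever $W(\delta)$ grows like a power of $\log(1/\delta)$. For an encoder that is also fixed in $T$, we obtain a dichotomy at constant accuracy.

**Corollary 4.2** (Fixed-Length Embeddings). *Let $\mathcal B$ be bounded and $\mathcal P=\mathcal B^+$.*

*(a) If $\mathcal B$ lies in an exponential family, some encoder has $N_\phi(T,\epsilon)\le CT(\epsilon^{-2}+T^2)$ for all $T$ and $\epsilon$.*

*(b) Otherwise, for every encoder there are $c,\epsilon_0>0$ such that $N_\phi(T,\epsilon)\ge ce^{cT}\epsilon^{-2}$ for all $T$ and all $\epsilon\le\epsilon_0$.*

### 4.1 POOLING TWICE

A **two-round filter** may choose further features after seeing $\bar\phi$ and receive their average over the same particles. Such a filter can take a classical scoring step.

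**Theorem 4.3** (Two Rounds). *For every regular family with $D$ parameters, there is a two-round filter that pools at most $3D+1$ features in total and satisfies (2) with $\lceil36DT/(\kappa\epsilon)^2\rceil$ particles whenever $\epsilon\le c/T$. Here $c>0$ depends on the family and $\kappa$.*

## 5 MIXTURES OF TWO GAUSSIANS

Let $\mathcal M_d$ be the regular family
$$wN(a_1,I_d)+(1-w)N(a_2,I_d),\qquad 0.6\le w\le0.9,\quad|a_1|,|a_2|\le2,\quad|a_1-a_2|\ge1.$$

**Theorem 5.1** (Two Gaussians). *Let $\mathcal P=\mathcal M_d$. There are absolute constants $c,C>0$ such that for $T\ge C$ and $d\ge\log^4T$:*

*(a) Every encoder of dimension at most $d^{c\log^2T}$ has*
$$V_\phi(T)\ge\min\{d^{c\log^2T},\ \exp(T^{1/5})\}.$$

*(b) Some encoder of dimension at most $d^{C\log^2T}$ has $V_\phi(T)\le C_\kappa dT$, where $C_\kappa$ depends only on $\kappa$.*

Fix $A\ge3$ and let $\log^4T\le d\le T$. For large $T$, the least dimension that achieves cost $T^A$ is then $d^{\Theta(\log^2T)}$. Theorem 4.3 achieves cost $O(dT)$ with $6d+4$ features, so one and two rounds of pooling are separated superpolynomially. All proofs are in the appendix.

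## 6 DISCUSSION

The hard environments have a single observation symbol. All weights are equal, and an ordinary particle filter produces exact samples from the belief. The lower bounds are therefore caused by pooling alone. They apply to the one-round encoder with which NBF was introduced. A later revision of Solinas et al. (2025) pools in several rounds, and our separation gives a theoretical reason to do so.

The results have several limits. The hard environments depend on the encoder, as does the accuracy below which the bounds apply. Some such restriction is needed, because an embedding tuned to one value of $n$ can store all $n$ particles. Regularity of the features also matters: one discontinuous feature with rationally independent values encodes a whole histogram. Our general lower bound uses the Gaussian coordinate, and a polynomial gap remains between the two accuracies in Theorem 4.1. The upper bounds count particles and features, and do not address computation. Constants are not optimized.

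### 6.1 RELATED WORK

Fishman et al. (2025) study distribution embeddings that determine a distribution in the large-sample limit, and Solinas et al. (2026) use them for planning. Compressive learning likewise asks how many pooled features recover one distribution (Gribonval et al., 2017). Theorem 5.1 shows that recursive use can require far more. Wagstaff et al. (2019) bound the dimension needed to represent all continuous set functions exactly, which is a different requirement.

Necessary conditions for exact finite-dimensional filters lead to exponential families (Ferrante & Runggaldier, 1990). Brigo et al. (1999) build approximate filters by projecting onto such families. Boyen & Koller (1998) and Al-Jarrah et al. (2025) bound the errors of particular filters in terms of stability and approximation assumptions. We know of no earlier lower bound relating embedding dimension, horizon and particle count for arbitrary decoders.

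Several of our tools are borrowed. Geometric growth of the gap between two nearly indistinguishable models appears in offline reinforcement learning (Wang et al., 2021). Lemma B.1 combines Lindeberg replacement with the splitting used in total variation limit theorems (Bally & Caramellino, 2016). The random-direction argument in Appendix E follows Diakonikolas et al. (2017). Algorithm 1 is Le Cam's one-step estimator (van der Vaart, 1998, Section 5.7) placed inside NBF.

## 7 CONCLUSION

For the families studied here, features that identify every belief are not enough for filtering in arbitrary realizable environments. A one-round encoder must also approximate the scores, to an accuracy that improves polynomially with the horizon. For two Gaussians this takes quasi-polynomially many features, while a second round of pooling needs only a constant number per parameter.

## A PSEUDOCODE

Let $\mu(\theta)=p_\theta(\phi)$. An encoder is **identifying** if $\mu$ is injective on $\Theta_0$ and has injective derivative there. Compactness then gives $|\theta-\theta'|\le C|\mu(\theta)-\mu(\theta')|$ on $\Theta_0$.

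Every regular family has an identifying encoder of dimension at most $2D+1$. By compactness, finitely many functions in $C_c^\infty(X)$ make the derivative injective everywhere. They separate all sufficiently close pairs of parameters, and finitely many more separate the remaining pairs. We then use Whitney's projection argument. If $m>2D+1$, the secant and tangent directions of $\mu$ form a null subset of the sphere, and projecting along any other direction removes one feature.

The algorithm uses approximate scores $f_\theta$ and the matrices $G_\theta=p_\theta(f_\theta s_\theta^\top)$. With one round, $f_\theta=B_\theta(\phi-\mu(\theta))$ for matrices $B_\theta$ that are Lipschitz in $\theta$, so line 4 needs only $\bar\phi$. With two rounds, $f_\theta=s_\theta$.

**Algorithm 1: Score-Corrected Pooled Filter**

**input:** parameter $\hat\theta$, observation $y$, identifying encoder $\phi$

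1. Draw $x_1,\dots,x_n$ independently from $p_{\hat\theta}$.
2. Simulate and weight the particles to obtain $\bar\phi$.
3. Set $\tilde\theta\leftarrow\arg\min_{\theta\in\Theta_0}|\mu(\theta)-\bar\phi|$.
4. Set $\hat\theta'\leftarrow\tilde\theta+G_{\tilde\theta}^{-1}\overline{f_{\tilde\theta}}$.
5. **return** $\hat\theta'$ if it lies in $\Theta$, and $\tilde\theta$ otherwise.

## B THE LOWER BOUND

We construct two environments whose beliefs separate geometrically while their embeddings remain nearly indistinguishable. The first lemma bounds, uniformly in $n$, the effect of a perturbation that preserves feature means.

**Lemma B.1** (Pooling Hides Perturbations). *Let $Q_0$ be a finite measure with positive density. There is $C=C(Q_0,\phi)$ with the following property. Let $\rho$ be a signed measure with $\rho(1)=0$ and $\rho(\phi)=0$. For $i\le n$, let $Q_i$ and $Q_i+\rho$ be probability measures that dominate $Q_0$. Then the laws of $\sum_i\phi(x_i)$ under $\bigotimes_iQ_i$ and $\bigotimes_i(Q_i+\rho)$ are within total variation $C|\rho|(1+|\phi|^2)$.*

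*Proof.* For any proper subspace of $\mathbb R^m$, the range of $D\phi(x)$ leaves that subspace on a set of positive measure. Otherwise a nontrivial combination of features would have zero gradient almost everywhere and be constant. By induction and Fubini's theorem, $(x_1,\dots,x_m)\mapsto\sum_i\phi(x_i)$ has surjective derivative on a set of positive measure.

By the coarea formula, $(\phi_\#Q_0)^{*m}$ has a nonzero absolutely continuous part. Hence $(\phi_\#Q_0)^{*2m}$ dominates a nonzero continuous nonnegative function. It thus dominates $c_0f$ for some $c_0\in(0,1)$ and some density $f$ that is the square of a $C_c^\infty$ function.

The density $f$ has finite Fisher information. The score of $f^{*j}$ is a conditional expectation of the average of $j$ independent scores, so $\|\nabla f^{*j}\|_1\le Cj^{-1/2}$. Putting one derivative on each half of the convolution gives $\|\nabla^2f^{*j}\|_1\le C/j$ for $j\ge2$. In the Taylor expansion of $f^{*j}(\cdot-\phi(x))$, the constant and linear terms integrate to zero against $\rho$. Therefore
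$$\|\phi_\#\rho*f^{*j}\|_1\le\frac{C|\rho|(1+|\phi|^2)}{j+1}.$$
The same bound is trivial for $j\le1$.

Now replace $Q_i$ by $Q_i+\rho$ one index at a time. The other summands contain $L=\lfloor(n-1)/2m\rfloor$ disjoint blocks of size $2m$, and each block sum is a draw from $f$ with probability $c_0$. Their total is thus a mixture of laws with a convolution factor $f^{*J}$, where $J\sim\mathrm{Bin}(L,c_0)$. We have $\mathbb E(J+1)^{-1}\le1/(c_0(L+1))\le2m/(c_0n)$. Summing over the $n$ replacements proves the lemma. $\square$

Fix an interior parameter $\theta$ and a direction $v$. Write $P_\alpha=p_{\theta+\alpha v}$, $P=P_0$ and $u=v\cdot s_\theta$. A Markov kernel $K(x,dx')=k(x,x')P(dx')$ is **$\gamma$-tame** if $PK=P$, $k$ is bounded, $k\ge\gamma$, and $k(x,x')=1$ for $x'$ outside a compact set $S\subset X$. The map $K^*f(x')=\int f(x)k(x,x')P(dx)$ is a contraction of $L^2(P)$.

For centered functions, write $\tilde u\preceq u$ if $P((\tilde u-c)_+)\le P((u-c)_+)$ for all real $c$.

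**Lemma B.2** (Realizing an Error). *Let $\tilde u\in L^2(P)$ with $\tilde u\preceq u$, and let $0<\gamma<1$. There are $\gamma$-tame kernels for which $K^*u$ is arbitrarily close to $(1-\gamma)\tilde u$ in $L^2(P)$.*

*Proof.* By Strassen (1965), the relation $\preceq$ implies that random variables $\tilde U,U$ with the laws of $\tilde u,u$ can be coupled so that $\mathbb E[U\mid\tilde U]=\tilde U$. Given these, draw $x\sim P(\cdot\mid u=U)$ and $x'\sim P(\cdot\mid\tilde u=\tilde U)$ independently. The contraction $\mathcal Cf=\mathbb E[f(x)\mid x'=\cdot\,]$ maps $u$ to $\tilde u$.

Take a finite partition of $X$ into cells of positive measure, with conditional expectation operator $E$. On a product of cells $A\times A'$, put
$$j=\frac{\Pr[x\in A,\ x'\in A']}{P(A)P(A')}-1.$$
Then $j$ is bounded, $j\ge-1$, and $j$ has mean zero in each variable. The kernel with density $1+j$ maps $u$ to $E\mathcal CEu$, which tends to $\tilde u$ along a refining sequence of partitions generating the Borel sets.

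For compact $S$, put $j_S(x,x')=1_S(x')\,[j(x,x')-P(j(x,\cdot)\mid S)]$. This still has mean zero in each variable. As $S$ increases to $X$, we have $j_S\ge-1-o(1)$ and $j_S\to j$ in $L^2$. For $\gamma<\gamma'<1$, the density $1+(1-\gamma')j_S$ is therefore eventually $\gamma$-tame. Let $\gamma'$ decrease to $\gamma$. $\square$

After an invertible affine change, which the filter can undo, assume that the features are centered and orthonormal in $L^2(P)$. Choose a bounded, compactly supported, centered $g:X\to\mathbb R^m$ with $P(g\phi^\top)=I$ and $\|c\cdot g\|_2\le2|c|$ for all $c\in\mathbb R^m$. To obtain $g$, approximate $\phi$ in $L^2(P)$ and correct by a matrix near the identity.

**Lemma B.3** (One Step). *Let $K$ be $\gamma$-tame, $1\le\lambda\le2$, and $\rho=P_{\lambda\alpha}-P_\alpha K$. For small $\alpha>0$, the formula $K'(x,\cdot)=K(x,\cdot)+\rho$ defines a Markov kernel with $P_\alpha K'=P_{\lambda\alpha}$. For any $x_1,\dots,x_n$, the laws of the unweighted embedding under $K$ and $K'$ are within total variation*
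$$C\alpha+2\sqrt{n/\gamma}\,|\rho(\phi)|.$$
*The constant $C$ and the threshold for $\alpha$ are independent of $n$, and depend on $K$ only through $\gamma$, $\sup k$ and $S$.*

*Proof.* Relative to $P$, the density of $P_\alpha K$ is $1+O(\alpha)$ uniformly and equals $1$ outside $S$. The density of $P_{\lambda\alpha}$ is $1+O(\alpha)$ on $S$. Thus $K'(x,\cdot)\ge\gamma P/2$ on $S$, and $K'(x,\cdot)=P_{\lambda\alpha}$ outside $S$. So $K'$ is a kernel whose rows dominate the positive density $Q_0=\frac\gamma2\inf_{0\le\alpha'\le\alpha_0}P_{\alpha'}$, for a small fixed $\alpha_0$. The identity $P_\alpha K'=P_{\lambda\alpha}$ is immediate.

By (1), $\|d\rho/dP\|_2=O(\alpha)$. Put $\rho_1=(\rho(\phi)\cdot g)P$. For small $\alpha$, the rows of $K+\rho_1$ also dominate $Q_0$. Each has $\chi^2$-divergence at most $4|\rho(\phi)|^2/\gamma$ from the corresponding row of $K$. Pinsker's inequality for the product laws gives the second term of the bound.

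The measure $\rho-\rho_1$ annihilates $1$ and $\phi$, and Cauchy–Schwarz gives $|\rho-\rho_1|(1+|\phi|^2)=O(\alpha)$. Lemma B.1 bounds the remaining distance by $C\alpha$. $\square$

Suppose now that $x=(\xi,z)$, where under $P$ the coordinate $z$ is standard normal and independent of $\xi$. Let $s(\xi)$ and $h(\xi)$ satisfy
$$P(s)=P(h)=0,\qquad|s|,|h|\le1,\qquad P(hs)\ge\delta>0.\tag{3}$$

**Lemma B.4** (Amplification). *Let $0<\tau\le\delta/256$, $\eta=\tau^2\delta^2/16$ and $R=\delta/(128\tau)$. Put $u=z+\tau s$ and $u_1=u-\tau\delta h/2$. Then*
$$\tilde u:=(1+\eta)u_11_{\{|z|\le R\}}\preceq u.$$

*Proof.* Let $\nu$ be the standard normal density and $\Psi(c)=\mathbb E(z-c)_+$, so that $\Psi''=\nu$. First let $|c|\le2R$. For $|c'-c|\le2\tau$, we have $|\log(\nu(c')/\nu(c))|\le2\tau(|c|+1)\le\delta/16$. Hence
$$|\nu(c')/\nu(c)-1|\le\delta/8.\tag{4}$$

For $0\le r\le\delta/2$, put $s_r=s-rh$. Then $|s_r|\le2$ and $\mathbb E[hs_r]\ge\delta/2$. Since $h$ is centered, the mean value theorem and (4) give
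$$\frac d{dr}\mathbb E\Psi(c-\tau s_r)=\tau\,\mathbb E\big[h\,(\Psi'(c-\tau s_r)-\Psi'(c))\big]\le-\tau^2\nu(c)\Big(\frac\delta2-\frac\delta4\Big).$$
Integrating over $r$ yields
$$\mathbb E(u_1-c)_+\le\mathbb E(u-c)_+-2\eta\nu(c).\tag{5}$$

Put $c_1=c/(1+\eta)$ and $s'=s_{\delta/2}$. Pointwise,
$$((1+\eta)u_1-c)_+\le(u_1-c)_++\eta u_11_{\{u_1>c_1\}}.$$
Integrate first over $z$, use $\mathbb Es'=0$, and apply (4) at $c_1$:
$$\mathbb E[u_11_{\{u_1>c_1\}}]=\mathbb E\nu(c_1-\tau s')-\tau\mathbb E\big[s'(\Psi'(c_1-\tau s')-\Psi'(c_1))\big]\le\tfrac98(1+4\tau^2)\nu(c_1).$$
This is at most $2\nu(c)$, because $\nu(c_1)\le e^{\eta c^2}\nu(c)$ and $\eta c^2\le2^{-16}$. With (5), we obtain $\mathbb E((1+\eta)u_1-c)_+\le\mathbb E(u-c)_+$.

The function $u_1$ has mean zero on $\{|z|>R\}$, so $\tilde u$ is a conditional expectation of $(1+\eta)u_1$. It is centered, and Jensen's inequality proves the claim for $|c|\le2R$. Finally, $|\tilde u|\le2R$. Thus $\mathbb E(\tilde u-c)_+$ equals $0$ for $c>2R$ and $-c$ for $c<-2R$, and both values are at most $\mathbb E(u-c)_+$. $\square$

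**Proposition B.5.** *Let $\mathcal P$ be regular, and let $P$ be a belief of the above product form at an interior parameter. Suppose that $z$ and $s$ are directional scores at $P$ and that (3) holds. Let $\ell$ be the norm of the $L^2(P)$ projection of $h$ onto $\mathrm{span}(1,\phi)$.*

*(a) If $\delta\ge256T^{-1/4}$, then $V_\phi(T)\ge cT^{-3}\big(\ell+e^{-c\delta^2\sqrt T}\big)^{-2}$ for an absolute constant $c>0$.*

*(b) If $\ell=0$, there are $c,\epsilon_0>0$ such that $N_\phi(T,\epsilon)\ge ce^{cT}\epsilon^{-2}$ for all $T$ and $\epsilon\le\epsilon_0$.*

*Proof.* Use the notation of Lemma B.4, and choose $v$ with $v\cdot s_\theta=u$. Set $\gamma=\eta/4$ and $\lambda=(1-\gamma)(1+\eta)\ge1+\eta/2$. Lemmas B.2 and B.4 give a $\gamma$-tame $K$ with $K^*u$ arbitrarily close to $\lambda u_11_{\{|z|\le R\}}$. Since $\|u_11_{\{|z|>R\}}\|_2\le\|u_1\|_4\Pr[|z|>R]^{1/4}$, we can arrange that
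$$\ell':=\big|P((\lambda u-K^*u)\phi)\big|\le\ell+C_0e^{-R^2/8},\tag{6}$$
with $C_0$ absolute. By (1), the measure in Lemma B.3 satisfies $|\rho(\phi)|\le\ell'\alpha+O(\alpha^2)$.

**Two environments.** Put $\alpha_t=8\epsilon\lambda^{t-T}$. Both environments start at $P$ and have one observation symbol. The first redraws the state from $P$ at step 1 and then uses $K$. The second redraws it from $P_{\alpha_1}$, and at step $t+1$ uses the kernel $K'$ of Lemma B.3 with $\alpha=\alpha_t$. Their beliefs at time $t$ are $P$ and $P_{\alpha_t}$, so both are realizable for small $\epsilon$.

Since $\|u\|_1\ge\mathbb E|z|>3/4$, equation (1) gives $\mathrm{TV}(P,P_{\alpha_T})>2\epsilon$ for small $\epsilon$. A filter satisfying (2) must therefore have output laws at distance at least $1/3$ in the two environments.

Couple the two runs using the same internal randomness, and couple their embeddings optimally for as long as they agree. At step 1 they separate with probability at most $\sqrt n\,\alpha_1$, by Pinsker's inequality and $\chi^2(P_{\alpha_1}\|P)\le2\alpha_1^2$. Lemma B.3 applies at later steps, whichever particles the filter chooses. Using $\sum_{t<T}\alpha_t\le16\epsilon/\eta$, we get
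$$\tfrac13\le C\epsilon+8\epsilon\sqrt n\,\big(\lambda^{1-T}+8\eta^{-3/2}\ell'+C\epsilon\big).\tag{7}$$
For fixed $\tau$ and $K$, the constant $C$ is independent of $n$, $\epsilon$ and $T$.

**Part (a).** Take $\tau=T^{-1/4}$. Then $\eta\ge1/T$, $\eta T=\delta^2\sqrt T/16$ and $R^2=2^{-14}\delta^2\sqrt T$. Let $\epsilon\to0$ in (7) and use (6).

**Part (b).** As $\tau\to0$, the bound in (6) is $o(\gamma)$, while $g$ does not depend on $\tau$. Fix $\tau$ so that $\ell'\sup|g|\le\gamma/8$. By (1), $P_\alpha(\operatorname{sign}z)\ge\alpha/2$ for small $\alpha$. Define
$$K_\alpha(x,dx')=K(x,dx')+\frac{\operatorname{sign}z}{P_\alpha(\operatorname{sign}z)}\,\big(\rho(\phi)\cdot g(x')\big)P(dx').$$
The added density has mean zero in each variable and absolute value at most $\gamma/4+O(\alpha)$. So $K_\alpha$ is $(\gamma/2)$-tame, with upper bound and compact set independent of $\alpha$. By construction, $P_\alpha K_\alpha(\phi)=P_{\lambda\alpha}(\phi)$.

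Build both environments from $K_{\alpha_t}$ in place of $K$. The second term in Lemma B.3 now vanishes, so (7) becomes $1/3\le C\epsilon+8\epsilon\sqrt n\lambda^{1-T}$. This proves (b). $\square$

## C THE UPPER BOUND

For conjugate exponents $q,q^*$, define
$$\beta=\sup\|v\cdot(f_\theta-s_\theta)\|_{L^q(p_\theta)}\cdot\sup\|v\cdot s_\theta\|_{L^{q^*}(p_\theta)},\qquad\sigma=\sup\|v\cdot f_\theta\|_{L^2(p_\theta)}.$$
Each supremum is over $\theta\in\Theta_0$ and $|v|_\theta=1$.

**Proposition C.1.** *Let $\mathcal P$ be regular, $\phi$ identifying and $\beta\le1/2$. Put $\lambda=e^{3\beta/\kappa}$. Algorithm 1 satisfies (2) with*
$$n=\lceil36D\sigma^2T\lambda^{2T}/(\kappa\epsilon)^2\rceil$$
*whenever $\epsilon\le c/(T\lambda^{2T})$, where $c>0$ depends only on $\mathcal P,\phi,f$ and $\kappa$.*

*Proof.* Implicit constants have the same dependence as $c$. In coordinates where $I_\theta$ is the identity, Hölder's inequality gives $\|G_\theta-I\|\le\beta$. Hence $\sigma\ge1/2$ and $n\epsilon^2\ge T$. It also follows that $\psi_\theta=G_\theta^{-1}f_\theta$ satisfies $p_\theta(|\psi_\theta|_\theta^2)\le4D\sigma^2$.

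**Expansion.** Let $\theta'$ be the true parameter after the step. Let $\Gamma$ be the vector $(\phi,s_{\theta'},\nabla_\theta s_{\theta'},M^3)$ centered under $p_{\theta'}$. Its fourth moment is uniformly bounded, and $\psi=\psi_{\theta'}$ is a linear function of it with bounded coefficients. Identification gives $|\tilde\theta-\theta'|=O(|\bar\Gamma|)$. For small $|\bar\Gamma|$,
$$\hat\theta'-\theta'=\bar\psi+O(|\bar\Gamma|^2).\tag{8}$$
With one round, this follows by expanding $\mu(\theta')$ about $\tilde\theta$, since $G_\theta^{-1}B_\theta$ is a Lipschitz left inverse of $\nabla\mu(\theta)$. With two rounds, expand $\overline{s_{\tilde\theta}}$ about $\theta'$. The derivative is $-I_{\theta'}+O(|\bar\Gamma|)$ and the remainder is $O(\overline{M^3}|\tilde\theta-\theta'|^2)$.

**Exact update.** Let $a_t=|\hat\theta_t-\theta_t|_{\theta_t}$. Condition on a past with $a_t\le\epsilon$, and put $u=(\hat\theta_t-\theta_t)\cdot s_{\theta_t}$. Let $(x,x',y)$ be a true transition from $p_{\theta_t}$. Given $y$, the state $x'$ has law $p_{\theta'}$, and the law of $x$ is at most $p_{\theta_t}/\kappa$. Let $Q$ be the exact Bayes update of $p_{\hat\theta_t}$. For any $F$ centered under $p_{\theta'}$, equation (1) gives
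$$Q(F)=\mathbb E[u(x)F(x')\mid y]+O(\epsilon^2\|F\|_{L^2(p_{\theta'})}).$$
Work in coordinates where $I_{\theta'}$ is the identity. We obtain $Q(\Gamma)=O(\epsilon)$, $Q(|\Gamma|^2)=O(1)$ and $Q(|\psi|^2)\le4D\sigma^2+O(\epsilon)$. The inequalities of Bessel and Hölder give
$$|\mathbb E[u\,s_{\theta'}\mid y]|\le\mathbb E[u^2\mid y]^{1/2},\qquad|\mathbb E[u\,(f_{\theta'}-s_{\theta'})\mid y]|\le\beta a_t/\kappa.$$
Since $(1+\beta/\kappa)/(1-\beta)\le\lambda$, Minkowski's inequality over $y$ yields $\mathbb E|Q(\psi)|^2\le\lambda^2a_t^2+O(\epsilon^3)$.

**Sampling.** Given $y$, the difference $\bar F-Q(F)$ is a ratio. Its numerator $n^{-1}\sum_iw_i(F(x_i')-Q(F))$ is centered, with second moment at most $Q(|F|^2)/n$. Its denominator is at least $\kappa$ and has variance at most $1/n$. Therefore
$$\mathbb E|\bar F-Q(F)|^2\le\frac{Q(|F|^2)}{\kappa^2n},\qquad|\mathbb E\bar F-Q(F)|\le\frac{Q(|F|^2)^{1/2}}{\kappa^2n}.$$
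Call a step bad if $|\bar\Gamma-Q(\Gamma)|>L\epsilon$. Since $n\epsilon^2\ge T$, a large constant $L$ makes its probability at most $1/(9T)$. On other steps, (8) gives $a_{t+1}^2\le|\bar\psi|^2+O(\epsilon^3)$. Thus
$$\mathbb E[a_{t+1}^2;\text{ not bad}]\le\lambda^2a_t^2+\frac{4D\sigma^2}{\kappa^2n}+O(\epsilon^3).$$

**Stopping.** Stop at the first step that is bad or has $a_t>\epsilon$. Let $Z_t$ be the stopped process $a_t^2$, set to zero if the stopping step is bad. It obeys the same recursion and $Z_0=0$, so $\mathbb EZ_T\le2\epsilon^2/9$ when $c$ is small. By Markov's inequality, the probability of stopping by time $T$ is at most $1/9+2/9$. Otherwise, (1) gives $\mathrm{TV}(\hat p_t,p_t)\le a_t/2+O(\epsilon^2)\le\epsilon$ for all $t\le T$. $\square$

## D PROOFS FOR SECTION 4

*Proof of Theorem 4.1.* **(a)** Let $\tilde\phi(\xi)=\mathbb E\phi(\xi,z)$ with $z\sim N(0,1)$. Since $m<W(\delta)$, some $\partial_j\log b_\vartheta$ has $L^1(b_*)$ distance greater than $\delta$ from $\mathrm{span}(1,\tilde\phi)$. By continuity, we may take $\vartheta$ interior. The function $s=\partial_j\log b_\vartheta/M$ then has $L^1(b_\vartheta)$ distance at least $c_0\delta$ from that span, where $c_0>0$ depends only on $\mathcal B$.

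The Hahn–Banach theorem gives $h$ with $|h|\le1$, $b_\vartheta(h)=0$, $b_\vartheta(h\tilde\phi)=0$ and $b_\vartheta(hs)\ge c_0\delta$. Under $P=b_\vartheta\otimes N(0,1)$, we have $P(h\phi)=0$. Apply Proposition B.5(a) with $\ell=0$ and $c_0\delta$ in place of $\delta$.

**(b)** Put $\delta=1/T$ and $m_1=W(\delta)+1$. The scores are uniformly Lipschitz in $\vartheta$, so a parameter grid shows that $m_1\le CT^{D-1}$. Take an Auerbach basis $(F_i)$ of an optimal approximating space, including the constants. This means that $\|F_i\|_1=1$ and that every element of the space has coefficients bounded by its $L^1$ norm. The approximants to the scores thus have coefficients at most $M+1$.

Set every $F_i$ to zero where $\sum_i|F_i|>m_1/\delta$. This set has measure at most $\delta$. The approximants now have $L^1$ error $O(\delta)$ and supremum norm $O(m_1/\delta)$. Mollifying the $F_i$ at a small scale preserves both bounds. So does using a fine smooth partition of unity in $\vartheta$, which makes the coefficients Lipschitz.

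Let $\phi$ consist of these functions, the coordinate $z$, and a fixed identifying encoder. Let $f_\theta$ consist of the centered approximants and the exact Gaussian score. For $|v|_\theta=1$, the error $v\cdot(f_\theta-s_\theta)$ has $L^1$ norm $O(1/T)$ and supremum norm $O(T^D)$. With $q^*=\log T$, interpolation bounds its $L^q$ norm by $O(1/T)$. The scores have $L^{q^*}$ norm $O(\sqrt{\log T})$.

Hence $\beta=O(\sqrt{\log T}/T)$ and $\sigma=O(T^D)$. Proposition C.1 gives $V_\phi(T)\le CT^{2D+1}e^{C\sqrt{\log T}}\le T^{2D+2}$ for large $T$. $\square$

*Proof of Corollary 4.2.* By differentiating and integrating in $\vartheta$, the family $\mathcal B$ lies in an exponential family exactly when its scores span a finite-dimensional space.

In that case, let $\phi$ contain a basis of this space, the coordinate $z$, and an identifying encoder. Take $B_\theta=p_\theta(s_\theta\phi^\top)\mathrm{Cov}_\theta(\phi)^{-1}$, which is Lipschitz. Then $f_\theta$ is the orthogonal projection of $s_\theta$ onto the features, so $f_\theta=s_\theta$ and $\beta=0$. Apply Proposition C.1 at accuracy $\min(\epsilon,c/T)$.

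Otherwise, for any encoder, some score at an interior parameter lies outside $\mathrm{span}(1,\tilde\phi)$. The Hahn–Banach argument above gives (3) with some $\delta>0$ and $\ell=0$. Apply Proposition B.5(b). $\square$

*Proof of Theorem 4.3.* Use an identifying encoder of dimension at most $2D+1$ and $f_\theta=s_\theta$. Apply Proposition C.1 with $\beta=0$ and $\sigma=1$. $\square$

## E PROOF OF THEOREM 5.1

**Part (a): the beliefs.** Write $x=(\xi,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $\mathcal N$ be the standard Gaussian measure. For a unit vector $\omega\in\mathbb R^{d-1}$, put $\zeta=\omega\cdot\xi$. Let $P$ be the mixture with $a_1=(3\omega/2,0)$, $a_2=(-\omega/2,0)$ and $w=e/(1+e)$. This parameter is interior, and
$$\frac{dP}{d\mathcal N}=c_0(e^{3\zeta/2}+e^{-\zeta/2})\ge c_0,\qquad c_0=\frac{e^{-1/8}}{1+e}.$$
Moving both means along the last axis has score $z$. Changing $w$ has score proportional to $s=(1+\tanh\zeta)/2-w$, which is centered and bounded by $1$.

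**The hidden function.** For odd $r$, let $h_r(\zeta)=(2^rr!)^{-1/2}H_r(\zeta)e^{-\zeta^2/2}$, where $H_r$ is the Hermite polynomial for the weight $e^{-\zeta^2}$. Indritz (1961) proved that $|h_r|\le1$. Under $\mathcal N$, the function $h_r$ is orthogonal to all polynomials of degree less than $r$. So $h=\pm c_0h_r\,d\mathcal N/dP$ is centered under $P$ and bounded by $1$.

We use the identities
$$\tanh\zeta=\int_0^\infty\frac{\sin k\zeta}{\sinh(\pi k/2)}\,dk,\qquad\int H_r(\zeta)e^{-\zeta^2+ik\zeta}\,d\zeta=\sqrt\pi\,(ik)^re^{-k^2/4}.$$
With the appropriate sign for $h$, they give
$$P(hs)=\frac{c_0}{2\sqrt{2^{r+1}r!}}\int_0^\infty\frac{k^re^{-k^2/4}}{\sinh(\pi k/2)}\,dk\ge e^{-C\sqrt r}.$$
For the inequality, restrict to $\sqrt{2r}\le k\le\sqrt{2r}+1$, where $k^re^{-k^2/4}\ge e^{-1/2}(2r/e)^{r/2}$, and use Stirling's bound. For large $T$, we can therefore choose an odd $r$ with $c_1\log^2T\le r\le\frac14\log^2T$ such that (3) holds with $\delta=T^{-1/8}$.

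**Choosing the direction.** Let $g_\omega(x)=h_r(\omega\cdot\xi)$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(1,\phi)$ in $L^2(\mathcal N)$, which does not depend on $\omega$. For $F$ in this span, $|P(hF)|=c_0|\mathcal N(g_\omega F)|$ and $\|F\|_{L^2(\mathcal N)}\le c_0^{-1/2}\|F\|_{L^2(P)}$. Hence $\ell\le\|\Pi g_\omega\|$.

The Gaussian Hermite expansion of $h_r$ has no terms of degree less than $r$, so $|\langle g_\omega,g_{\omega'}\rangle|\le|\omega\cdot\omega'|^r$. Let $\omega,\omega'$ be independent and uniform on the sphere, and put $\Sigma=\mathbb E[g_\omega\otimes g_\omega]$. Then
$$\|\Sigma\|_{\mathrm{HS}}^2\le\mathbb E(\omega\cdot\omega')^{2r}=\prod_{j=0}^{r-1}\frac{2j+1}{d-1+2j}\le\Big(\frac{2r}{d-1}\Big)^r\le d^{-r/2}.$$
It follows that
$$\mathbb E\|\Pi g_\omega\|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{m+1}\,d^{-r/4}.$$
If $m+1\le d^{r/4}$, some $\omega$ has $\ell^2\le d^{-r/8}$. Proposition B.5(a) gives $V_\phi(T)\ge cT^{-3}\min\{d^{r/8},\exp(cT^{1/4})\}$, which proves (a) for large $T$.

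**Part (b): the features.** Let $\phi$ consist of all nonconstant monomials of degree at most $r+1$, where $r\ge2$. The moments of the mixture up to degree three are an invertible linear function of those of $w\delta_{a_1}+(1-w)\delta_{a_2}$. Cubic polynomials interpolate arbitrary values at four points, so these moments determine the mixing measure. Since $w>1/2$, they determine $\theta$. Cubics also interpolate values and gradients at two points, so $\mu$ has injective derivative. Thus $\phi$ is identifying.

Every directional score has the form $A_0(x)+A_1(x)\tanh\zeta(x)$ with $A_0,A_1,\zeta$ affine. Under $p_\theta$, we have $\|A_1\|_4\le C|v|$, and $\zeta$ is sub-Gaussian with an absolute constant. We also have $|v|\le C|v|_\theta$ with $C$ absolute. Indeed, the score depends only on the projection of $x$ onto the span of the two means and their two perturbations. Rotation invariance reduces the claim to $d=4$, where compactness applies.

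**Polynomial approximation.** A function analytic and bounded by $B$ in the Bernstein ellipse of parameter $\varrho$ has a degree-$r$ approximation on $[-1,1]$ with error at most $2B\varrho^{-r}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). The function $\tanh$ is bounded on $|\operatorname{Im}\zeta|\le1$. After rescaling to $[-L,L]$ with $L=C_1\sqrt r$, we may take $\varrho=1+1/L$, and the error is at most $Ce^{-c\sqrt r}$.

Outside this interval, Chebyshev's extremal inequality bounds the polynomial by $C(2|\zeta|/L)^r$. The sub-Gaussian moment bound gives $\mathbb E(2|\zeta|/L)^{4r}\le e^{-r}$ when $C_1$ is large. The total $L^4(p_\theta)$ error is thus at most $Ce^{-c\sqrt r}$. By Hölder's inequality, every directional score of unit norm is within $Ce^{-c\sqrt r}$ of $\mathrm{span}(1,\phi)$ in $L^2(p_\theta)$.

Let $f_\theta$ be the orthogonal projection of $s_\theta$, as in the proof of Corollary 4.2, and take $q=2$. Then $\sigma\le1$, and $r=\lceil C\log^2T\rceil$ gives $\beta\le1/T$. The dimension is at most $(d+1)^{r+1}=d^{O(\log^2T)}$. Proposition C.1 yields $V_\phi(T)\le36e^{6/\kappa}\kappa^{-2}(2d+1)T$. $\square$
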